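# Multiplex PI Consensus of Heterogeneous Linear Agents: When the Proportional Layer Can Be Removed

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper revisits the multiplex proportional-integral (PI) consensus theorem of Burbano and di Bernardo for $N$ heterogeneous linear agents with constant disturbances. We prove a criterion that contains their theorem and is exact at high integral gain, apart from marginal cases. It lowers their bound on the proportional coupling to a sharp one. It also shows that, if the average agent matrix is Hurwitz, a suitable integral layer with large gain can make the proportional action unnecessary. Undirected integral layers achieve this for all such agents if and only if a Hadamard matrix of order $N$ exists. For agents with no open-loop coupling, a directed layer achieves it for every $N\ge4$. A suitably ordered path suffices when $N$ is large relative to the dimension, spread and average stability margin of the agents.

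## 1 Introduction

Diffusive coupling cannot in general bring agents with different dynamics and biases to exact agreement. A distributed integral action removes the residual error [1,2]. In the multiplex strategy of Burbano and di Bernardo [3], the proportional and integral actions use two different graphs. Their main theorem guarantees consensus under three conditions:

- the average agent matrix has a negative definite symmetric part;
- the proportional coupling exceeds a threshold;
- the integral layer is connected.

The threshold is positive as soon as one agent is unstable, and it does not depend on the integral layer. Yet the simulations in [3] show that this layer changes the stability region, and its role is left there as an open problem.

We show that a properly chosen integral layer can replace the proportional one. The results are as follows.

1. Theorem 7 gives a criterion, with an explicit integral gain, based on the eigenvectors of the integral layer. At high integral gain it is necessary and sufficient, up to eigenvalues on the imaginary axis.
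2. Corollary 8 treats the setting of [3], where the undirected integral layer and its gain are arbitrary. It gives a smaller threshold, which is attained.
3. Theorems 10 and 11 determine when an integral layer alone gives consensus for *every* family of uncoupled agents with Hurwitz average. Among balanced directed layers that are diagonalizable over the reals, one that works at all large gains exists exactly when $N\neq3$. Undirected layers suffice exactly when a Hadamard matrix of order $N$ exists. This last obstruction persists even if the layer and its gain are tailored to the agents.
4. Theorem 13 shows that in large networks a randomly ordered path with large gain suffices.

### 1.1 Relevant previous work

The closest result is [3], which builds on [4]. A self-tuning version appears in [5]. The theory of blended or emergent dynamics [6,7] shows that, under strong diffusive coupling, only the average dynamics has to be stable. This idea is applied to PI coupling for distributed optimization in [8]. Recent scalable designs for heterogeneous linear agents give practical synchronization [9]. Assuming only a Hurwitz average is therefore not new. To our knowledge, however, the available conditions for the protocol of [3] all use proportional coupling to compensate for unstable agents.

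The mechanism used here is related to stabilization by rotation, due to Crauel, Damm and Ilchmann [10]: adding a large skew-symmetric matrix can stabilize any matrix of negative trace. It is also related to systems with indefinite damping [11,12], where stability is tested mode by mode. Theorem 7(b) is a perturbation test of this classical kind. What is particular to our problem is that a single graph Laplacian must serve all state components at once.

We also use the type-II matrices and the Potts construction described in [13], and a concentration inequality from [14]. Graphs diagonalized by Hadamard matrices were studied for other purposes in [15].

## 2 Preliminaries

Throughout, $N\ge2$, $\mathbf 1$ is the vector of ones, $\Pi=I_N-\mathbf 1\mathbf 1^T/N$, and $\mathrm j$ is the imaginary unit. We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\operatorname{sym}X=(X+X^T)/2$. A Hadamard matrix is a square matrix with entries $\pm1$ and orthogonal columns.

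**Lemma 1** [14, Corollary 10.3]. *Let $B_{il}$, $1\le i,l\le N$, be symmetric $n\times n$ matrices with $\sum_{i,l}B_{il}=0$ and $\|B_{il}\|\le R$. Put $\varsigma^2=N^{-1}\|\sum_{i,l}B_{il}^2\|$. For a uniformly random permutation $\pi$ and $t>0$,*
$$\Pr\Big\{\lambda_{\max}\Big(\sum_iB_{i\pi(i)}\Big)\ge t\Big\}\le n\exp\Big(\frac{-t^2}{12\varsigma^2+4\sqrt2Rt}\Big).$$

### 2.1 Algebraic graph theory

A Laplacian has nonpositive off-diagonal entries and zero row sums. It is *balanced* if its column sums also vanish, and *undirected* if it is symmetric.

**Definition 2.** The set $\mathbb W$ consists of the balanced $N\times N$ Laplacians that are diagonalizable with real eigenvalues $0=\lambda_1<\lambda_2\le\dots\le\lambda_N$. For $L\in\mathbb W$ write $L=V\Lambda V^{-1}$ with $V$ real. Let $v_k$ be the columns of $V$ and $w_k^T$ the rows of $V^{-1}$, with $i$-th entries $v_{ik}$ and $w_{ik}$. We take $v_1=w_1=\mathbf 1/\sqrt N$, and $V$ orthogonal if $L$ is symmetric. We call $L$ *flat* if its eigenvalues are simple and
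$$v_{ik}w_{ik}=1/N\qquad\text{for all }i,k.$$

The Laplacian of every connected undirected graph belongs to $\mathbb W$.

**Lemma 3.**

*(a) Let $(v_k)$ be a basis of $\mathbb R^N$ with dual basis $(w_k)$ and $v_1=w_1=\mathbf 1/\sqrt N$. Then $(v_k)$ is the eigenbasis of some $L\in\mathbb W$ with simple eigenvalues, which is symmetric if the basis is orthonormal.*

*(b) If a Hadamard matrix of order $N$ exists, then $\mathbb W$ contains a symmetric flat matrix.*

*(c) $\mathbb W$ contains a flat matrix if and only if $N\ne3$.*

**Proof.** See Appendix A.

## 3 Problem statement and multiplex PI control

As in [3], the agents have states $x_i\in\mathbb R^n$, constant biases $b_i$, and dynamics
$$\begin{aligned}
\dot x_i&=A_ix_i+b_i-\sigma\textstyle\sum_l L_{C,il}x_l+u_i,\\
u_i&=-\sigma_P\textstyle\sum_lL_{P,il}x_l+z_i,\qquad \dot z_i=-\sigma_I\sum_lL_{I,il}x_l,\qquad z_i(0)=0.
\end{aligned}\tag{1}$$
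The gains satisfy $\sigma,\sigma_P\ge0$ and $\sigma_I>0$. The open-loop Laplacian $L_C$ and the proportional Laplacian $L_P$ are undirected, and may be disconnected or zero. The integral layer is always assumed to satisfy $L_I\in\mathbb W$, and $V,\Lambda,\lambda_k$ refer to it. Put
$$H=\sigma L_C+\sigma_PL_P,\qquad \gamma=\lambda_2(H),\qquad \bar A=\frac1N\sum_iA_i,\qquad \bar b=\frac1N\sum_ib_i,$$
and $F=\operatorname{diag}\{A_1,\dots,A_N\}-H\otimes I_n$.

The stacked integral state stays in $\mathcal Z=\{z:\sum_iz_i=0\}$, which is the range of $L_I\otimes I_n$. Let $M$ be the restriction to $\mathbb R^{nN}\times\mathcal Z$ of the closed-loop matrix
$$\begin{bmatrix}F&I\\-\sigma_IL_I\otimes I_n&0\end{bmatrix}.$$

**Definition 4.** Network (1) reaches *admissible consensus* [3] if, for every $x(0)$, the inputs are bounded and $x_i-x_l\to0$ for all $i,l$. It reaches *stable consensus* if $M$ is Hurwitz.

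## 4 Convergence analysis

We first relate the two notions of consensus. We then write the closed loop in the eigenbasis of the integral layer and derive the convergence conditions.

### 4.1 Consensus equilibrium

**Proposition 5.**

*(a) $M$ is singular if and only if $\bar A$ is singular.*

*(b) Stable consensus implies admissible consensus, with $x_i\to x_\infty=-\bar A^{-1}\bar b$ exponentially.*

*(c) If $\bar A$ is Hurwitz, admissible consensus implies stable consensus.*

**Proof.** The equilibria are the points with $x_i=y$ and $z_i=-(A_iy+b_i)$ for which $z\in\mathcal Z$, that is, $\bar Ay+\bar b=0$. This gives (b), and taking all $b_i=0$ gives (a).

For (c), let $\mathcal D$ be the subspace of initial states $\xi$ such that all differences $x_i-x_l$ tend to zero along $e^{Mt}\xi$. It is invariant under the flow, hence under $M$. Subtracting two solutions of (1) shows that $\mathcal D$ contains every $(x,0)$. It then contains every $M(x,0)$, so it is the whole space.

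Suppose $(x,z)$ is an eigenvector of $M$ whose eigenvalue $s$ has $\operatorname{Re}s\ge0$. The preceding paragraph forces $x=\mathbf 1\otimes y$. By (a), $s\ne0$, so $z=0$ and $y\neq0$. Thus $A_iy=sy$ for all $i$, and $\bar Ay=sy$. This contradicts the Hurwitz property. ∎

### 4.2 Error dynamics

Let $\Psi=(V^{-1}\otimes I_n)F(V\otimes I_n)$. Its $n\times n$ blocks are
$$\Psi_{kl}=\sum_iw_{ik}v_{il}A_i-(w_k^THv_l)I_n,\qquad \Psi_{11}=\bar A.\tag2$$
For index sets $C,D$, we write $\Psi_{CD}$ for the corresponding block submatrix. Define
$$\omega_k=\sqrt{\sigma_I\lambda_k},\qquad \zeta_k(s)=s+\omega_k^2/s,\qquad Z(s)=\operatorname{diag}\{\zeta_k(s)\}\otimes I_n .$$
Eliminating $z$ shows that $s\ne0$ is an eigenvalue of $M$ if and only if
$$\det\big(Z(s)-\Psi\big)=0.\tag3$$
For $s\neq0$ with $\operatorname{Re}s\ge0$, we have
$$\operatorname{Re}\zeta_k(s)\ge0,\qquad |\zeta_k(s)|\ge\frac{\big||s|^2-\omega_k^2\big|}{|s|}\ge\big||s|-\omega_k\big|.\tag4$$

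The next lemma detects instability. It allows the layer itself to vary, which Theorem 11 requires.

**Lemma 6.** *Consider a sequence of data $(\Psi,\omega_1,\dots,\omega_N,\nu)$ with $\omega_k,\nu\ge0$ and $\Psi\to\Psi^\infty$, where either $\nu\equiv0$ or $\nu\to\infty$. Let $C$ be a nonempty index set such that $|\omega_k-\nu|\to0$ for $k\in C$ and $|\omega_k-\nu|\to\infty$ for $k\notin C$. If $\Psi^\infty_{CC}$ has an eigenvalue with positive real part, then eventually (3) has a root with positive real part.*

**Proof.** See Appendix B.

### 4.3 Main results

Partition $\{1,\dots,N\}$ into sets, called *bands*, so that indices with equal eigenvalues $\lambda_k$ lie in the same band. Let $\Delta$ be the minimum of $|\sqrt{\lambda_k}-\sqrt{\lambda_l}|$ over $k,l$ in different bands. Set $\Delta=\infty$ if there is only one band.

**Theorem 7.** *Consider network (1) with $L_I\in\mathbb W$.*

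*(a) Stable consensus is reached if the following conditions hold for some partition into bands.*

- *i) For each band $C$ there is a matrix $P_C\succ0$ that commutes with $\Lambda_{CC}\otimes I_n$ and satisfies $\operatorname{sym}(P_C\Psi_{CC})\preceq-I$.*
- *ii) With $\phi=\|\Psi\|$ and $p=\max_C\|P_C\|$,*
$$\sigma_I>4\phi^2(1+p^2\phi^2)/\Delta^2.\tag5$$

*(b) Let each band correspond to one eigenspace of $L_I$. If every $\Psi_{CC}$ is Hurwitz, stable consensus is reached for all large $\sigma_I$. If some $\Psi_{CC}$ has an eigenvalue with positive real part, then so does $M$ for all large $\sigma_I$.*

**Proof.** (a) Each $P_C$ is block diagonal with respect to the distinct eigenvalues in its band. Since $\lambda_1$ is simple, condition i) gives $\operatorname{sym}(P_1\bar A)\preceq-I$ for some $P_1\succ0$. Hence $\bar A$ is Hurwitz and $M$ is nonsingular.

Now suppose $Z(s)e=\Psi e$ with $s\ne0$ and $\operatorname{Re}s\ge0$. We show that $e=0$. Choose $k_0$ minimizing $||s|-\omega_k|$. Let $C$ be its band and $D$ the complement of $C$. By (4) and the block structure of $P_C$,
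$$0\le\operatorname{Re}\,e_C^*P_CZ_{CC}e_C=\operatorname{Re}\,e_C^*P_C(\Psi_{CC}e_C+\Psi_{CD}e_D)\le-\|e_C\|^2+p\phi\|e_C\|\|e_D\|.$$
Thus $\|e_C\|\le p\phi\|e_D\|$, which settles the case $D=\emptyset$. For $k\in D$,
$$\sqrt{\sigma_I}\,\Delta\le|\omega_k-\omega_{k_0}|\le2\big||s|-\omega_k\big|\le2|\zeta_k(s)|.$$
The rows indexed by $D$ therefore give
$$\tfrac14\sigma_I\Delta^2\|e_D\|^2\le\phi^2\|e\|^2\le\phi^2(1+p^2\phi^2)\|e_D\|^2.$$
By (5), $e_D=0$, and so $e=0$.

(b) Here $\Lambda_{CC}$ is a multiple of the identity. If $\Psi_{CC}$ is Hurwitz, the Lyapunov equation supplies $P_C$, and (a) applies. For the converse, apply Lemma 6 along any sequence $\sigma_I\to\infty$, with $\nu$ the common value of $\omega_k$ on $C$. ∎

The theorem of [3] follows from the case of a single band. Suppose $\bar A$ is Hurwitz. Choose an invertible $T$ such that the matrices $S_i=\operatorname{sym}(TA_iT^{-1})$ have a negative definite average $\bar S$, and set
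$$\eta=-\lambda_{\max}(\bar S),\qquad \rho=\max_i\lambda_{\max}(S_i),\qquad \mu=\Big\|\frac1N\sum_i(S_i-\bar S)^2\Big\|.\tag6$$
A common change of coordinates preserves the form of (1), so we take $T=I$ in the proofs.

**Corollary 8.** *Let $\bar A$ be Hurwitz. Suppose that $\rho<0$, or that $\rho\ge0$ and*
$$\gamma>\gamma^*:=\rho+\frac{\rho}{\rho+\eta}\,\frac{\mu}{\eta}.\tag7$$
*Then stable consensus is reached for every connected undirected integral layer and every $\sigma_I>0$.*

*The threshold is attained. Take scalar agents with two values, one of them positive, and negative mean. If $H=\gamma\Pi$ with $\gamma<\gamma^*$, the network is unstable for all small $\sigma_I$.*

**Proof.** It suffices to show $\operatorname{sym}F\prec0$. Since $V$ is orthogonal, Theorem 7(a) then applies with one band and $P_C$ a multiple of the identity. The case $\rho<0$ is immediate.

Let $\rho\ge0$, and put $G_i=\rho I-S_i\succeq0$, $\theta=\gamma-\rho>0$ and $m=\rho+\eta$. Write $\langle\cdot\rangle$ for the average over $i$. Decompose $x\neq0$ as $x_i=y+\tilde x_i$ with $\langle\tilde x_i\rangle=0$. Then
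$$Q:=-\frac1Nx^TFx\ge\theta\langle\|\tilde x_i\|^2\rangle+\langle x_i^TG_ix_i\rangle-\rho\|y\|^2 .$$
If $y=0$, then $Q>0$. Otherwise, expand $\langle(x_i-ty)^TG_i(x_i-ty)\rangle\ge0$ for $0<t\le1$ and use Young's inequality:
$$\begin{aligned}\langle x_i^TG_ix_i\rangle&\ge(2t-t^2)m\|y\|^2-2t\langle\tilde x_i^T(S_i-\bar S)y\rangle\\&\ge\big(2tm-t^2(m+\mu/\theta)\big)\|y\|^2-\theta\langle\|\tilde x_i\|^2\rangle .\end{aligned}$$
The choice $t=m/(m+\mu/\theta)$ gives
$$Q\ge\Big(\frac{m^2}{m+\mu/\theta}-\rho\Big)\|y\|^2.$$
The right side is positive exactly when $\theta>\rho\mu/(m\eta)$, which is (7).

For sharpness, let the two values be $\rho$ and $-\beta$. Then $\mu=(\rho+\eta)(\beta-\eta)$, so $\gamma^*=\rho\beta/\eta$. The vectors that are constant on each type form an $F$-invariant plane. In an orthonormal basis of this plane starting with $v_1$, the matrix $\operatorname{diag}\{A_i\}$ has first diagonal entry $-\eta$ and determinant $-\rho\beta$, while $H$ is $\operatorname{diag}\{0,\gamma\}$. So $F$ has determinant $\gamma\eta-\rho\beta<0$ on the plane, and hence a positive eigenvalue. This is an eigenvalue of $M$ at $\sigma_I=0$, and continuity completes the proof. ∎

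**Remark 9.** In the normalization (6), the main theorem of [3] takes $T=I$ and requires
$$\sigma\lambda_2(L_C)+\sigma_P\lambda_2(L_P)>\rho+\frac{\mu_1}{\eta},\qquad\mu_1=\Big\|\frac1N\sum_i(S_i-S_1)^2\Big\|.$$
The left side is at most $\gamma$. Also $\mu_1\ge\mu$, because $\langle(S_i-S_1)^2\rangle=\langle(S_i-\bar S)^2\rangle+(\bar S-S_1)^2$. Corollary 8 therefore contains that theorem. Its sharpness shows that removing the threshold requires a restriction on the integral action.

Call $L_I\in\mathbb W$ *universal* if, for every $n$ and all agents with $\bar A$ Hurwitz, network (1) with $H=0$ reaches stable consensus for all large $\sigma_I$. The required gain may depend on the agents.

**Theorem 10.** *A layer in $\mathbb W$ is universal if and only if it is flat. Consequently, $\mathbb W$ contains a universal layer if and only if $N\ne3$.*

**Proof.** For a flat layer, (2) gives
$$\Psi_{kk}=\bar A-(w_k^THv_k)I_n.\tag8$$
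When $H=0$, all these blocks equal $\bar A$, and Theorem 7(b) applies.

Conversely, let $L_I$ be universal. Fix a node $l$ and $\varepsilon>0$. Take the scalar agents $A_i=\delta_{il}-1/N-\varepsilon$, where $\delta_{il}$ is the Kronecker symbol. Their mean is $-\varepsilon$. For the band $C$ of an eigenspace, $\Psi_{CC}+(1/N+\varepsilon)I$ has rank at most one, so its trace $\sum_{k\in C}v_{lk}w_{lk}$ is one of its eigenvalues. Applying Theorem 7(b) and letting $\varepsilon\to0$ gives
$$\sum_{k\in C}v_{lk}w_{lk}\le\frac1N,\qquad l=1,\dots,N.\tag9$$
Summing over $l$ gives $|C|\le1$. Hence $|C|=1$ and equality holds throughout (9), so $L_I$ is flat. The last assertion is Lemma 3(c). ∎

For undirected layers, which are those considered in [3], both implications can be strengthened.

**Theorem 11.** *For each $N\ge2$ the following are equivalent.*

1. *A Hadamard matrix of order $N$ exists.*
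2. *There is one connected undirected integral layer such that, for every $n$, all agents with $\bar A$ Hurwitz and every $H$ (including $H=0$), stable consensus is reached for all large $\sigma_I$.*
3. *For $H=0$ and every family of diagonal matrices $A_i$ of size $n=N^2$ with $\bar A$ Hurwitz, some connected undirected integral layer and some $\sigma_I>0$ give admissible consensus.*

**Proof.** For $1\Rightarrow2$, take the symmetric flat layer of Lemma 3(b). Then $w_k^THv_k=v_k^THv_k\ge0$, so the blocks (8) are Hurwitz and Theorem 7(b) applies. The implication $2\Rightarrow3$ follows from Proposition 5(b).

Assume 3. For $0<\theta<1$, index the diagonal entries of $A_i$ by pairs $(l,r)\in\{1,\dots,N\}^2$, and set them equal to
$$a_i^{(l,r)}=\theta^{2r}(\delta_{il}-1/N)-\theta^{2N+1}.$$
Then $\bar A=-\theta^{2N+1}I$ is Hurwitz. Choose a layer and a gain as in 3. By Proposition 5(c), they give stable consensus in each of the $N^2$ decoupled scalar networks.

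The $N$ intervals $(\theta^{2r+1},\theta^{2r-1})$ are disjoint. So for some $r$, the $r$-th interval contains none of the $N-1$ gaps $\omega_{k+1}-\omega_k$. Put $\omega_k'=\omega_k/\theta^{2r}$. Each gap $\omega_{k+1}'-\omega_k'$ is either at most $\theta$ or at least $1/\theta$.

Now let $\theta\to0$ along a sequence. By passing to a subsequence, we may assume that $r$ and the positions of the large gaps are constant, and that $V$ converges to an orthogonal matrix $V^\infty$. Cut $\{1,\dots,N\}$ at the large gaps, and let $C$ be one of the pieces. Put $\nu=\omega'_{\min C}$. Then $\nu\equiv0$ if $1\in C$, and $\nu\to\infty$ otherwise. Moreover, $|\omega_k'-\nu|$ tends to zero on $C$ and to infinity off $C$.

Fix $l$ and consider the scalar network $(l,r)$. After the substitution $s=\theta^{2r}s'$, equation (3) has frequencies $\omega_k'$ and matrix
$$\Psi'=V^T\mathbf e_l\mathbf e_l^TV-\big(1/N+\theta^{2N+1-2r}\big)I,$$
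where $\mathbf e_l$ is the $l$-th coordinate vector. The limit of $\Psi'_{CC}$ has the eigenvalue $\sum_{k\in C}(V^\infty_{lk})^2-1/N$. Since the network is stable, Lemma 6 shows that this number is at most zero.

Thus (9) holds for $V^\infty$. Summing over $l$ again gives $|C|=1$ and equality throughout. As $C$ was arbitrary, $(V^\infty_{lk})^2=1/N$ for all $l,k$. So $\sqrt N\,V^\infty$ is a Hadamard matrix. ∎

**Remark 12.**

- A Hadamard matrix of order $N>2$ can exist only if $4\mid N$. Hence statement 2 holds for all multiples of four if and only if the Hadamard conjecture is true. It holds for every power of two, and for every multiple of four below 2000 [16].
- For $N=2^d$ there is a sparse choice. Take the hypercube, with weight $2^{q-1}$ on the edges in direction $q=1,\dots,d$. Its eigenvectors are the $\pm1$ characters of $\{0,1\}^d$, and its eigenvalues are $0,2,\dots,2N-2$. It is therefore flat, with $\Delta^2\ge1/(2N)$. If $P$ is the symmetric solution of $\operatorname{sym}(P\bar A)=-I$, then (5) and (8) give consensus for every $H$ whenever
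$$\sigma_I>8N\|F\|^2\big(1+\|P\|^2\|F\|^2\big).$$

The obstruction in Theorem 11 uses agents whose average is barely stable. For a fixed margin, spread and dimension, it disappears in large networks, and $N-1$ equal links are enough.

**Theorem 13.** *Let $\bar A$ be Hurwitz, let $\eta,\mu$ be as in (6), and let $\delta>0$ satisfy $\|S_i-\bar S\|\le\delta$ for all $i$. Let the integral layer be a path with unit weights that visits the agents in uniformly random order. With probability at least*
$$1-nN\exp\Big(-\frac{N\eta^2}{6(\mu+\delta\eta)}\Big),$$
*this path gives stable consensus for every $H$ (including $H=0$) and all large $\sigma_I$. In particular, such a path exists if $N>6(\mu+\delta\eta)\eta^{-2}\ln(nN)$.*

**Proof.** Index the nodes by their position on the path, and let $\tau(i)$ be the agent in position $i$. The path has simple eigenvalues, and for $k\ge2$,
$$v_{ik}=\sqrt{2/N}\cos\frac{\pi(k-1)(2i-1)}{2N}.$$
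Hence $v_{ik}^2=(1+c_{ik})/N$, where $c_{ik}=\cos(\pi(k-1)(2i-1)/N)$. Summing geometric series gives $\sum_ic_{ik}=0$ and $\sum_ic_{ik}^2\in\{0,N/2\}$. Since $H\succeq0$, (2) yields
$$\operatorname{sym}\Psi_{kk}\preceq-\eta I+X_k,\qquad X_k=\frac1N\sum_ic_{ik}\big(S_{\tau(i)}-\bar S\big).$$
Apply Lemma 1 to $B_{il}=c_{ik}(S_l-\bar S)/N$, for which $R=\delta/N$ and $\varsigma^2\le\mu/(2N)$. Since $4\sqrt2<6$,
$$\Pr\{\lambda_{\max}(X_k)\ge\eta\}\le n\exp\Big(-\frac{N\eta^2}{6(\mu+\delta\eta)}\Big).$$
Outside the union of these $N-1$ events, every $\Psi_{kk}$ is Hurwitz, and Theorem 7(b) applies. ∎

### 4.4 Control algorithm

For agents with $\bar A$ Hurwitz, the results give the following design procedure.

- **S1.** If an undirected integral layer and its gain are prescribed, choose the proportional layer according to Corollary 8 and stop.
- **S2.** If only the layer is prescribed, choose $H$ so that the blocks in Theorem 7(b) are Hurwitz.
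- **S3.** If the layer is free, set $\sigma_P=0$ and use a Hadamard layer, a path as in Theorem 13 or, when $\sigma=0$, a flat directed layer. If none is available, fix a connected undirected layer and use S2.
- **S4.** Solve the Lyapunov equations for $P_C$ and choose $\sigma_I$ from (5).

### 4.5 Example

The example in [3] has eight uncoupled agents. There are two of type $E_1$ and three each of types $E_2$ and $E_3$, where
$$E_1=\begin{bmatrix}0&1\\-1&0\end{bmatrix},\qquad E_2=\begin{bmatrix}-1.5&0\\-1&-1\end{bmatrix},\qquad E_3=\begin{bmatrix}1&1\\0&0.5\end{bmatrix}.$$
The threshold on $\gamma$ obtained there is about $11.28$. With $T=I$ we have $\eta=3/16$, $\rho\approx1.309$ and $\mu\approx1.835$, so Corollary 8 lowers it to about $9.87$.

The weighted cube of Remark 12 needs no proportional action. Here $p=16/3$, $\phi^2\approx3.63$ and $\Delta=\sqrt{14}-\sqrt{12}$, so (5) certifies consensus for $\sigma_P=0$ and $\sigma_I\ge2\times10^4$.

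A path also works. Order the agents as $E_1,E_2,E_2,E_2,E_3,E_3,E_3,E_1$. The squared eigenvector entries are symmetric about the midpoint, so for $H=0$,
$$\Psi_{kk}=2v_{1k}^2E_1+\big(\tfrac12-v_{1k}^2\big)(E_2+E_3).$$
Now $\operatorname{sym}E_1=0$, $\operatorname{sym}(E_2+E_3)=-I/2$ and $v_{1k}^2\le1/4$. Hence $\operatorname{sym}\Psi_{kk}\preceq-I/8$, and seven integral links give consensus at large gain.

### 4.6 Discussion

Formula (2) explains the role of the integral layer. At high gain, each simple mode sees its own weighted average of the agents, with weights $v_{ik}w_{ik}$. A mode concentrated on unstable agents needs proportional damping. A mode spread evenly over the network sees $\bar A$.

Removing the proportional layer has a cost. The integral gain may be large, which produces fast oscillatory transients, and the designer must be free to choose the links. The layers of Lemma 3 are complete weighted graphs. For a flat directed layer with $H\ne0$, the blocks (8) must be checked, since $w_k^THv_k$ can be negative.

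The bound (5) is only sufficient, and moderate gains can be enough. Take two scalar agents $A_1=1$ and $A_2=-1-2\eta$, with $\eta>0$, $H=0$ and one integral link of unit weight. The characteristic polynomial of $M$ is
$$s^3+2\eta s^2+(2\sigma_I-1-2\eta)s+2\eta\sigma_I .$$
It is Hurwitz exactly when $\sigma_I>1+2\eta$. This gain stays bounded as $\eta\to0$, whereas $\gamma^*=(1+2\eta)/\eta$ diverges.

## 5 Application to power systems

In [3], linearized swing equations with equal inertias are written in the form (1) with $n=1$ and $\sigma=0$. The scalar $A_i=a_i$ combines damping and local feedback. The transmission lines form the undirected integral layer, and $\sigma_I$ scales their stiffness.

**Corollary 14.** *In this model the following hold.*

*(a) Suppose $L_I$ has simple eigenvalues. Stable consensus is reached for all large $\sigma_I$ if $\sum_iv_{ik}^2a_i<\sigma_Pv_k^TL_Pv_k$ for every $k$. It fails for all large $\sigma_I$ if one of these inequalities is strictly reversed.*

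*(b) For every $N$ and every proportional layer, some undirected integral layer and gain give stable consensus if and only if $\sum_ia_i<0$.*

**Proof.** Part (a) is Theorem 7(b).

For sufficiency in (b) we use the trace argument behind stabilization by rotation [10]. If $\bar A<0$, the compression of the symmetric matrix $F$ to $\mathbf 1^\perp$ has trace $(N-1)\bar A-\operatorname{tr}H<0$. By the Schur–Horn theorem, every real symmetric matrix is orthogonally similar to one with constant diagonal. So $\mathbf 1^\perp$ has an orthonormal basis $v_2,\dots,v_N$ with $v_k^TFv_k<0$ for all $k$. Now apply Lemma 3(a) and Theorem 7(b).

For necessity, Proposition 5(a) excludes $\bar A=0$. On $s>0$, the real function $\det(Z(s)-\Psi)/\prod_{k\ge2}\zeta_k(s)$ tends to $-\bar A$ as $s\to0$ and to $+\infty$ as $s\to\infty$. If $\bar A>0$, equation (3) therefore has a positive root. ∎

## 6 Conclusions

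For agents with Hurwitz average, the sharp threshold (7) covers all connected undirected integral layers and all integral gains. If the integral layer can be designed and its gain is large, the proportional action can be removed. This holds for every Hadamard order $N$, for every $N\ge4$ when the agents are uncoupled and directed links are allowed, and for large networks using a path.

Two questions remain open: the smallest integral gain needed without proportional action, and the best layer supported on a prescribed communication graph.

## References

[1] R. A. Freeman, P. Yang and K. M. Lynch. Stability and convergence properties of dynamic average consensus estimators. *Proc. 45th IEEE Conference on Decision and Control*, 2006.

[2] M. Andreasson, D. V. Dimarogonas, H. Sandberg and K. H. Johansson. Distributed control of networked dynamical systems: static feedback, integral action and consensus. *IEEE Trans. Automatic Control*, 59, 2014.

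[3] D. Burbano and M. di Bernardo. Multiplex PI control for consensus in networks of heterogeneous linear agents. arXiv:1506.00880, 2015.

[4] D. Burbano and M. di Bernardo. Distributed PID control for consensus of homogeneous and heterogeneous networks. *IEEE Trans. Control of Network Systems*, 2, 2015.

[5] D. Burbano, P. DeLellis and M. di Bernardo. Self-tuning proportional integral control for consensus in heterogeneous multi-agent systems. *European J. Applied Mathematics*, 2016.

[6] E. Panteley and A. Loría. Synchronization and dynamic consensus of heterogeneous networked systems. *IEEE Trans. Automatic Control*, 62, 2017.

[7] J. G. Lee and H. Shim. A tool for analysis and synthesis of heterogeneous multi-agent systems under rank-deficient coupling. *Automatica*, 117, 2020.

[8] S. Lee and H. Shim. Blended dynamics approach to distributed optimization: sum convexity and convergence rate. *Automatica*, 141, 2022.

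[9] A. Ardelean, G. Casadei and P. Frasca. Scalable practical synchronization of heterogeneous linear systems. arXiv:2611.12423, 2026.

[10] H. Crauel, T. Damm and A. Ilchmann. Stabilization of linear systems by rotation. *J. Differential Equations*, 234, 2007.

[11] P. Freitas and E. Zuazua. Stability results for the wave equation with indefinite damping. *J. Differential Equations*, 132, 1996.

[12] W. Kliem and C. Pommer. Indefinite damping in mechanical systems and gyroscopic stabilization. *Z. Angew. Math. Phys.*, 60, 2009.

[13] A. Chan and C. Godsil. Type-II matrices and combinatorial structures. arXiv:0707.1836.

[14] L. Mackey, M. I. Jordan, R. Y. Chen, B. Farrell and J. A. Tropp. Matrix concentration inequalities via the method of exchangeable pairs. *Annals of Probability*, 42, 2014.

[15] S. Barik, S. Fallat and S. Kirkland. On Hadamard diagonalizable graphs. *Linear Algebra Appl.*, 435, 2011.

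[16] R. Egan, I. Kotsireas, S. London and P. Ó Catháin. Recent progress in the construction of Hadamard matrices. arXiv:2610.27175, 2026.

## Appendix A. Proof of Lemma 3

(a) Since $\sum_{k\ge2}v_kw_k^T=\Pi$, the matrix
$$L=\Pi+\varepsilon\sum_{k=2}^Nk\,v_kw_k^T$$
has eigenvectors $v_k$, with eigenvalues $0$ and $1+k\varepsilon$ for $k\ge2$. Its row and column sums vanish. For small $\varepsilon>0$, its off-diagonal entries are close to $-1/N$, so $L\in\mathbb W$. If $w_k=v_k$ for all $k$, then $L$ is symmetric.

(b) Change the signs of rows of a Hadamard matrix so that its first column is $\mathbf 1$. Divide by $\sqrt N$ and apply (a) to the columns.

(c) The case $N=2$ follows from (b).

For $N\ge4$, the equation $t+t^{-1}+N-2=0$ has a real solution. Define a matrix $U$ whose first column is $\mathbf 1$. For $k\ge2$, its $k$-th column has $t^{-1}$ in position $1$, $t$ in position $k$, and ones elsewhere. This is the Potts matrix [13] with its first row rescaled.

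For $k\ne l$, the ratios $U_{il}/U_{ik}$, $i=1,\dots,N$, consist of $t$, $t^{-1}$ and $N-2$ ones, so they sum to zero. Therefore
$$v_{ik}=U_{ik}/\sqrt N,\qquad w_{ik}=1/(\sqrt N\,U_{ik})$$
define dual bases with $v_{ik}w_{ik}=1/N$, and (a) applies.

For $N=3$, suppose $L$ is flat and write $v_2=(a,b,c)^T$. The relations $w_1^Tv_2=0$ and $w_2^Tv_1=0$ give $a+b+c=0$ and $1/a+1/b+1/c=0$. Hence $ab+bc+ca=0$, and so $a^2+b^2+c^2=0$. This is impossible. ∎

## Appendix B. Proof of Lemma 6

Put $s=\mathrm j\nu+u$ with $\operatorname{Re}u>0$. All limits below are uniform for $u$ in compact subsets of this half-plane. For $k\in C$,
$$\zeta_k(s)=\big(u+\mathrm j(\nu-\omega_k)\big)\,\frac{u+\mathrm j(\nu+\omega_k)}{u+\mathrm j\nu}\longrightarrow\kappa u,$$
where $\kappa=1$ if $\nu\equiv0$, and $\kappa=2$ if $\nu\to\infty$. For $k\notin C$, (4) gives
$$|\zeta_k(s)|\ge|\nu-\omega_k|-|u|\longrightarrow\infty.$$

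No $\zeta_k$ vanishes on the open right half-plane, so we may divide each block row $k\notin C$ of $Z(s)-\Psi$ by $\zeta_k(s)$. With the indices in $C$ listed first, the resulting matrix converges to a block triangular matrix with diagonal blocks $\kappa uI-\Psi^\infty_{CC}$ and $I$. Its determinant is analytic in $u$ and converges locally uniformly to $\det(\kappa uI-\Psi^\infty_{CC})$.

This limit is not identically zero, and by assumption it has a zero with $\operatorname{Re}u>0$. By Hurwitz's theorem on the zeros of analytic functions, (3) eventually has a root with $\operatorname{Re}s=\operatorname{Re}u>0$. ∎
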